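# Distributed Optimization at the Optimal Rate with One Neighbor per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex composite optimization over a network in which node $i$ may read only $Num_i$ of its $d_i$ neighbors per round. Tian et al. proposed SCCD-ADMM for this setting and stated a linear convergence theorem without an explicit rate. We show that SCCD-ADMM need not converge in mean square, and we give a method that does. On every connected graph, it reaches mean-square error $\varepsilon$ in
$$O\Big(\big(\max_i d_i/Num_i+\sqrt{\kappa\chi}\,\big)\log(1/\varepsilon)\Big)$$
rounds, with $O(\sqrt\kappa\log(1/\varepsilon))$ gradient and proximal evaluations per node. Here $\kappa$ and $\chi$ are the condition numbers of the local functions and of the graph Laplacian. Thus, when the maximum degree is at most $\sqrt{\kappa\chi}$, one read per node and round attains the complexity that is optimal for full communication. The factor by which accelerated randomized gossip falls short of this complexity is replaced by an additive term. Lower bounds show that neither term can be dropped.

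## I. Introduction

In learning and signal processing over networks, the data are spread among agents whose links have limited capacity. A basic task is to solve
$$\min_{x\in\mathbb R^M}\ \sum_{i=1}^N\phi_i(x),\qquad \phi_i=f_i+r, \tag{1}$$
where the smooth function $f_i$ is known only to node $i$, and $r$ is a common regularizer.

The problem is well understood when every node hears all its neighbors in every round. Scaman et al. [2] proved that $\sqrt{\kappa\chi}\log(1/\varepsilon)$ is the optimal order for the number of rounds. Kovalev et al. [3] attained it with an optimal number of gradients, and [4], [5] treat a nonsmooth $r$. In these methods a node of degree $\Delta$ receives $\Delta$ vectors per round.

Randomized methods lighten this load. The strongest general guarantees known to us are those of continuized gossip [6] and DADAO [7]. They use two-way exchanges and assume $r=0$. Their bounds contain an extra factor, determined by effective resistances, that can be as large as $\sqrt\Delta$. Related work covers asymmetric exchanges without acceleration [8] and token methods [9].

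Tian et al. [1] let each node choose for itself which neighbors to read. Their Theorem 1 asserts linear convergence of SCCD-ADMM, with no explicit dependence on $\kappa$, $\chi$ or $Num_i$. They leave for future work the choice of $Num_i$ on the basis of an exact rate. Our contributions are as follows.

- We show by a three-node example that the mean-square conclusion in the proof of [1, Theorem 1] fails, so the update rule has to be changed.
- Under the same assumptions on $f_i$ and $r$, we prove linear convergence in mean square and almost surely for a new rule. The numbers $Num_i$ affect only an additive term of its complexity.
- We give lower bounds for both terms, and graphs on which our bound improves that of [7] by a factor of order $\sqrt\Delta$, however the edge rates in [7] are tuned.

Section II gives the model and the example, and Section III the algorithm. Section IV contains the analysis. Section V compares costs with earlier methods, and Section VI concludes.

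## II. Preliminary

### A. Network Model and Assumptions

The network is a connected simple undirected graph with $N\ge2$ nodes, edge set $\mathcal E$, neighborhoods $\mathcal N_i$ and degrees $d_i$. Let $\Lambda=D-W$ be its Laplacian, and put
$$\Delta=\max_i d_i,\qquad \chi=\lambda_{\max}(\Lambda)/\lambda_2(\Lambda).$$
Recall that $\Delta\le\lambda_{\max}(\Lambda)\le2\Delta$.

**Assumption 1.** The function $r$ is proper, closed and convex.

**Assumption 2.** Each $f_i$ is $\sigma$-strongly convex and $(1/\gamma)$-smooth. We write $\kappa=1/(\gamma\sigma)$ and denote the solution of (1) by $x^*$.

**Assumption 3.** Rounds are synchronous. In a round, each node posts one vector in $\mathbb R^M$, and node $i$ reads the vectors of at most $Num_i\ge1$ neighbors. A node does not learn who has read it.

In a *sweep*, every node reads each of its neighbors once. A sweep takes
$$\tau=\max_i\lceil d_i/Num_i\rceil\le\Delta$$
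rounds. The nodes know $\sigma,\kappa,\chi,\Delta,\tau$, and they use only private randomness.

Bold letters denote arrays with one row per node. We use $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_i\langle x_i,y_i\rangle$ and the associated norm. A vector is identified with the array whose rows all equal it. The mean row of $\mathbf x$ is $\bar x$, and $\mathbf x_\perp=\mathbf x-\bar x$.

### B. Distributed ADMM with Sampled Neighbors

SCCD-ADMM starts from zero. When $Num_i=1$, node $i$ draws a neighbor $j$ with probability $w_{ij}^k$ and sets
$$p_i^k=p_i^{k-1}+\frac{c\,(x_i^{k-1}-x_j^{k-1})}{w_{ij}^k},$$
$$x_i^k=\arg\min_x\Big\{\phi_i(x)+\langle2p_i^k-p_i^{k-1},x\rangle+\frac{\|x-x_i^{k-1}\|^2}{\eta_k}\Big\}.$$
The proof of [1, Theorem 1] concludes that $\mathbb E\|\mathbf x^k-x^*\|^2\to0$. It uses the cancellation of dual increments across each edge, which one-sided sampling destroys.

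**Proposition 1.** *Take the path $1$–$2$–$3$, $r=0$ and $f_i(x)=\frac12(x-a_i)^2$ with $a=(1,0,-1)$, so that $x^*=0$. Let the sampling be uniform, or proportional to $|x_i^{k-1}-x_j^{k-1}|$ as in [1, Theorem 3] (and uniform if all these differences vanish). If $c>0$, $\eta_k>0$ and $\sum_k\eta_k=\infty$, then $\liminf_k\mathbb E|x_1^k+x_2^k+x_3^k|>0$.*

*Proof.* Put $S_k=\sum_ix_i^k$ and $P_k=\sum_ip_i^k$. The dual increment has conditional mean $c\Lambda\mathbf x^{k-1}$, so $P_k$ is a martingale. We have $\mathbf x^1=ta$ with $t=\eta_1/(2+\eta_1)$. Node 2 then picks either neighbor with probability $1/2$, which gives $P_2=\pm2ct$. Adding the optimality conditions yields
$$(1+2/\eta_k)S_k=(2/\eta_k)S_{k-1}-2P_k+P_{k-1}.$$
Let $m_k$ be the expectation of $S_k+P_2$ given the first two iterations. For $k\ge3$ we get $m_k=m_{k-1}/(1+\eta_k/2)$, so $m_k\to0$. Hence $\liminf_k\mathbb E|S_k|\ge2ct$. ∎

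The example includes the schedule $\eta_k\propto k^{-1/2}$ of [1], and it is compatible with the hypothesis $2/\eta_k>c\lambda_{\max}$ made there.

## III. Algorithm Derivation

The method combines an accelerated outer iteration with a sampled averaging routine. We give the outer rules first, together with the properties they require of the routine.

### A. Update Rules

Define
$$T=\lceil150\sqrt\chi\rceil,\quad R=\min\{T,\Delta\},\quad L=\frac{\Lambda}{8\Delta},\quad Q=(I+RL)^{-1}.$$
The nonzero eigenvalues of $L$ lie in $[1/(8\chi),1/4]$. We use the seminorm
$$|\mathbf q|=\langle\mathbf q_\perp,Q\mathbf q_\perp\rangle^{1/2}\le\|\mathbf q_\perp\|.$$
The routine has two versions, $\mathcal A$ and $\mathcal A^\circ$, and uses fresh randomness in every call. Theorem 2 will show that, for a given input $\mathbf q$, the outputs $\mathbf y=\mathcal A(\mathbf q)$ and $\mathbf y^\circ=\mathcal A^\circ(\mathbf q)$ satisfy
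$$\mathbb E\bar y=\bar q,\qquad \mathbb E\|\bar y-\bar q\|^2\le\frac{R}{64\Delta}|\mathbf q|^2, \tag{2a}$$
$$\mathbb E\|\mathbf y_\perp\|^2\le|\mathbf q|^2/64, \tag{2b}$$
$$\bar y^\circ=\bar q,\qquad \mathbb E|\mathbf y^\circ|^2\le|\mathbf q|^2/16. \tag{2c}$$
The version $\mathcal A^\circ$ preserves the mean exactly but costs one extra sweep.

Put
$$h_i=\frac{f_i}{\sigma}-\frac12\|\cdot\|^2,\qquad h=\frac1N\sum_ih_i,\qquad \psi=\frac r\sigma+\frac12\|\cdot\|^2.$$
Each $h_i$ is convex and $\kappa$-smooth. The conjugate $\psi^*$ is convex and $1$-smooth, with $\nabla\psi^*=\operatorname{prox}_{r/\sigma}$. Optimality in (1) means that $x^*=\nabla\psi^*(s^*)$ for $s^*=-\nabla h(x^*)$.

Let $\theta_0\in(0,1/16]$ be an absolute constant, fixed in the proof of Theorem 1, and set
$$\theta=\frac{\theta_0}{\sqrt\kappa},\quad \omega=\frac1{1-\theta/4},\quad m=\min\Big\{\Big\lceil\frac{16\Delta}R\Big\rceil,\Big\lfloor\frac1\theta\Big\rfloor\Big\},\quad \nu=\frac1{\sqrt m}.$$
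Then $\theta\le\nu^2\le1/16$ and $R/(64\Delta)\le\nu^2$.

**Algorithm 1.** Start from
$$\mathbf x^0=\tilde{\mathbf x}^0=\mathbf s^0=\tilde{\mathbf s}^0=\mathbf p^0=0,\quad g_i^0=\tilde g_i^0=y_i^0=\nabla h_i(0),\quad z_i^0=z_i^{-1}=\nabla\psi^*(0).$$
For $k=1,2,\dots$, compute in order:

1. $\mathbf a^k=(1-\nu^2-\theta)\mathbf x^{k-1}+\nu^2\tilde{\mathbf x}^{k-1}+\theta\big(\mathbf z^{k-1}+\omega^{-1}(\mathbf z^{k-1}-\mathbf z^{k-2})\big)$.
2. $\mathbf x^k=\mathcal A(\mathbf a^k)$ and $g_i^k=\nabla h_i(x_i^k)$.
3. $\mathbf q^k=\mathbf g^k+(1-\nu)(\mathbf y^{k-1}-\mathbf g^{k-1})+\nu\mathbf p^{k-1}$ and $\mathbf y^k=\mathcal A(\mathbf q^k)$.
4. $\mathbf b^k=(1-\nu-\theta)\mathbf s^{k-1}+\nu\tilde{\mathbf s}^{k-1}-\theta\mathbf y^k$ and $\mathbf s^k=\mathcal A(\mathbf b^k)$.
5. $z_i^k=\operatorname{prox}_{r/\sigma}(s_i^k)$, which is the output of node $i$.
6. $\tilde{\mathbf x}^k=(1-\nu^2)\tilde{\mathbf x}^{k-1}+\nu^2\mathbf x^k$, $\ \tilde{\mathbf g}^k=(1-\nu^2)\tilde{\mathbf g}^{k-1}+\nu^2\mathbf g^k$ and $\tilde{\mathbf s}^k=(1-\nu)\tilde{\mathbf s}^{k-1}+\nu\mathbf s^k$.
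7. $\mathbf p^k=\mathcal A^\circ(\tilde{\mathbf g}^k+\mathbf p^{k-1})-\tilde{\mathbf g}^k$ if $m$ divides $k$, and $\mathbf p^k=\mathbf p^{k-1}$ otherwise.

The scheme builds on the primal-dual view of acceleration [10], on gradient tracking with multiple consensus steps [4], and on the negative momentum of Katyusha [11]. Step 3 adapts tracking to one-sided sampling. It forgets old errors at rate $\nu$ by relaxing toward $\mathbf p$, whose mean is exactly zero.

### B. Choose the Communication Nodes

Put $B=2^{15}$ and $\beta=1-1/R$. Divide the times $t=0,1,\dots$ into consecutive blocks of length $R$. For a sequence $\mathbf u^t$, let $\hat{\mathbf u}^t$ be its average over the block preceding that of $t$, with $\hat{\mathbf u}^t=0$ in the first block.

**Algorithm 2.** Given $\mathbf q$, set $\mathbf e^0=\mathbf q$ and $\mathbf w^0=\mathbf v^0=0$. For $t=0,\dots,T-1$:

1. If $t>0$ starts a block, compute $L\hat{\mathbf u}^t$ by a sweep.
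2. Set $\mathbf u^t=\mathbf w^t+\beta\mathbf v^t+2\mathbf e^t$ and $\boldsymbol\delta^t=\mathbf u^t-\hat{\mathbf u}^t$.
3. Over $B$ rounds, node $i$ reads independent uniform neighbors $j_1,\dots,j_B$, one per round, and sets
$$e_i^{t+1}=e_i^t-(L\hat{\mathbf u}^t)_i-\frac{d_i}{8\Delta B}\sum_{l=1}^B(\delta_i^t-\delta_{j_l}^t).$$
4. Set $\mathbf w^{t+1}=\mathbf w^t+\mathbf e^{t+1}$ and $\mathbf v^{t+1}=\beta\mathbf v^t+\mathbf e^{t+1}$.

The outputs are
$$\mathcal A(\mathbf q)=\frac{\mathbf w^T}{T},\qquad \mathcal A^\circ(\mathbf q)=\mathbf q-L\sum_{t<T}\Big(1-\frac tT\Big)\mathbf u^t,$$
where the second is computed by one final sweep.

This is a linearized ADMM iteration for averaging with an ergodic output, as in [12], and a control variate, as in SVRG [13]. The added variable $\mathbf v$ damps the changes that would make the control variate stale. Each node stores $O(1)$ vectors.

## IV. Performance Analysis

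We first prove the convergence theorem from (2). We then establish the variance bounds (2), and finish with lower bounds.

**Theorem 1.** *Under Assumptions 1–3 there are absolute constants $\theta_0$ and $C$ such that the following holds with*
$$V=C\sqrt\kappa\Big(\kappa^2\|x^*\|^2+\frac1{N\sigma^2}\sum_i\|\nabla f_i(0)\|^2\Big).$$

*a) Algorithm 1 satisfies $\sum_{k\ge1}\omega^k\,\mathbb E\|\mathbf z^k-x^*\|^2\le V$. In particular, every $z_i^k$ converges to $x^*$ linearly, in mean square and almost surely.*

*b) For $0<\varepsilon\le V/2$, it reaches $\mathbb E\|\mathbf z^k-x^*\|^2\le\varepsilon$ within*
$$O\big((\tau+\sqrt{\kappa\chi})\log(V/\varepsilon)\big)$$
*rounds. Node $i$ receives $O((d_i+\sqrt{\kappa\chi})\log(V/\varepsilon))$ vectors and makes $O(\sqrt\kappa\log(V/\varepsilon))$ gradient and proximal evaluations. These counts are deterministic.*

The proof uses an elementary inequality in which disagreement enters only to second order.

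**Lemma 1.** *Let $\varphi_i$ be convex and $\ell$-smooth, with average $\varphi$. For arrays $\mathbf x,\mathbf x'$, put $g_i=\nabla\varphi_i(x_i)$ and $g_i'=\nabla\varphi_i(x_i')$. Then*
$$\varphi(\bar x)\le\varphi(\bar x')+\langle\bar g,\bar x-\bar x'\rangle-\frac{\|\mathbf g-\mathbf g'\|^2}{4\ell}+\frac\ell2\big(\|\mathbf x_\perp\|^2+\|\mathbf x'_\perp\|^2\big).$$

*Proof.* Smoothness and convexity give
$$\varphi_i(\bar x)\le\varphi_i(x_i)+\langle g_i,\bar x-x_i\rangle+\tfrac\ell2\|\bar x-x_i\|^2,$$
$$\varphi_i(\bar x')\ge\varphi_i(x_i)+\langle g_i,\bar x'-x_i\rangle+\tfrac1{2\ell}\|\nabla\varphi_i(\bar x')-g_i\|^2.$$
The last squared norm is at least $\frac12\|g_i'-g_i\|^2-\ell^2\|\bar x'-x_i'\|^2$. Subtract and average over $i$. ∎

*Proof of Theorem 1.* Fix $n\ge1$. For a random sequence of numbers, vectors or arrays, write
$$[U^k]=\Big(\sum_{k=1}^n\omega^k\,\mathbb E\|U^k\|^2\Big)^{1/2}.$$
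This is finite because $n$ iterations have finitely many possible outcomes. The symbol $\lesssim$ hides absolute constants that do not depend on $n$ or $\theta_0$.

For $\alpha\in\{\nu,\nu^2\}$ we have $\alpha\ge\theta$, and therefore
$$\alpha\sum_{j\ge0}(1-\alpha)^j\omega^{j+1}=\frac\alpha{\alpha-\theta/4}\le\frac43. \tag{3}$$
Suppose that $U^0=\tilde U^0=0$ and $\tilde U^k=(1-\alpha)\tilde U^{k-1}+\alpha U^k$. By (3) and the triangle inequality, $[\tilde U^{k-1}]\le\frac43[U^k]$. Also $[U^{k-1}]\le\sqrt\omega\,[U^k]\le\frac43[U^k]$. Put
$$G=\|\mathbf g^0\|,\qquad \Gamma^2=[\mathbf g^k-\mathbf g^{k-1}]^2+\nu^2[\mathbf g^k-\tilde{\mathbf g}^{k-1}]^2,\qquad K=\Gamma+G.$$

*Step 1: disagreement.* Let $\mathbf c^k=\tilde{\mathbf g}^k+\mathbf p^k$. This array is obtained by adding $\nu^2(\mathbf g^k-\tilde{\mathbf g}^{k-1})$ to $\mathbf c^{k-1}$ and then applying $\mathcal A^\circ$ if $m$ divides $k$. By (2c),
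$$(\mathbb E|\mathbf c^k|^2)^{1/2}\le4^{-\lfloor k/m\rfloor}G+\nu^2\sum_{j=1}^k4^{-\lfloor(k-j)/m\rfloor}\big(\mathbb E\|\mathbf g^j-\tilde{\mathbf g}^{j-1}\|^2\big)^{1/2}.$$
Since $m\theta\le1$, we have $\omega^m\le2$, and so $\sum_{l\ge0}\omega^l4^{-\lfloor l/m\rfloor}\le4m$. Young's convolution inequality gives
$$[\,|\mathbf c^k|\,]\le2\sqrt m\,G+4[\mathbf g^k-\tilde{\mathbf g}^{k-1}].$$
Hence $\nu[\,|\mathbf c^{k-1}|\,]\lesssim K$. Next, write
$$\mathbf q^k=(1-\nu)(\mathbf y^{k-1}+\mathbf g^k-\mathbf g^{k-1})+\nu(\mathbf g^k-\tilde{\mathbf g}^{k-1})+\nu\mathbf c^{k-1}.$$
All nodes apply the same nonexpansive proximal map, so $\|\mathbf z^k_\perp\|\le\|\mathbf s^k_\perp\|$. Using (2b) in each line, we obtain
$$[\,|\mathbf q^k|\,]\le\tfrac43[\mathbf y^k_\perp]+O(K)\le\tfrac16[\,|\mathbf q^k|\,]+O(K),$$
$$[\mathbf b^k_\perp]\le\tfrac43[\mathbf s^k_\perp]+\theta[\mathbf y^k_\perp]\le\tfrac16[\mathbf b^k_\perp]+\theta[\,|\mathbf q^k|\,],$$
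$$[\mathbf a^k_\perp]\le\tfrac43[\mathbf x^k_\perp]+4\theta[\mathbf z^k_\perp]\le\tfrac16[\mathbf a^k_\perp]+\theta[\mathbf b^k_\perp].$$
Define $\zeta_x^k=\bar x^k-\bar a^k$, $\zeta_y^k=\bar y^k-\bar q^k$ and $\zeta_s^k=\bar s^k-\bar b^k$. Each has mean zero given everything that precedes its call. The three inequalities and (2a), (2b) imply
$$[\zeta_y^k]\lesssim\nu K,\qquad [\mathbf s^k_\perp]+[\zeta_s^k]\lesssim\theta K,\qquad [\mathbf x^k_\perp]+[\zeta_x^k]\lesssim\theta^2K. \tag{4}$$

*Step 2: the tracking error.* By (2c), $\bar p^k=0$. Thus $\mu^k=\bar y^k-\bar g^k$ satisfies $\mu^0=0$ and
$$\mu^k=(1-\nu)\mu^{k-1}+\zeta_y^k.$$
This error persists over many iterations, but it decays at the same rate as the memory of $\tilde{\mathbf s}$. We can therefore absorb it into
$$\hat s^k=\frac1N\sum_i\tilde s_i^k-\frac\theta\nu\mu^{k+1}.$$
Substitution gives $\hat s^0=-(\theta/\nu)\zeta_y^1$ and
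$$\bar s^k=(1-\nu-\theta)\bar s^{k-1}+\nu\hat s^{k-1}-\theta\bar g^k+\zeta_s^k, \tag{5}$$
$$\hat s^k=(1-\nu)\hat s^{k-1}+\nu\bar s^k-(\theta/\nu)\zeta_y^{k+1}. \tag{6}$$
In (6), both $\hat s^{k-1}$ and $\bar s^k$ are determined before $\zeta_y^{k+1}$ is drawn.

*Step 3: descent.* As in Hamiltonian descent [14], we use the two nonnegative functions
$$F(x)=h(x)-h(x^*)+\langle s^*,x-x^*\rangle,$$
$$H(s)=\psi^*(s)-\psi^*(s^*)-\langle x^*,s-s^*\rangle.$$
Put $F_k=\mathbb EF(\bar x^k)$ and $H_k=\mathbb EH(\bar s^k)$. Starting from $\tilde F_0=F_0$ and $\tilde H_0=H_0$, define
$$\tilde F_k=(1-\nu^2)\tilde F_{k-1}+\nu^2F_k,\qquad \tilde H_k=(1-\nu)\tilde H_{k-1}+\nu H_k.$$
Call a nonnegative sequence $\mathcal R_k$ *negligible* if $\sum_{k=1}^n\omega^k\mathcal R_k\lesssim\theta^2K^2$. Write $\dot z^k=\bar z^k-\bar z^{k-1}$.

The quantities $\tilde{\mathbf x}^{k-1},\tilde{\mathbf g}^{k-1},\tilde F_{k-1}$ are convex combinations of $\mathbf x^j,\mathbf g^j,F_j$ for $j<k$, with the same deterministic weights $\pi_j$. Apply Lemma 1 to $\varphi_i=h_i+\langle s^*,\cdot\rangle$ at $\mathbf x=\mathbf x^k$. Average over $\mathbf x'=\mathbf x^{k-1}$, $\mathbf x'=\mathbf x^j$ and $\mathbf x'=x^*$, with weights $1-\nu^2-\theta$, $\nu^2\pi_j$ and $\theta$.

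Jensen's inequality gives $\sum_j\pi_j\|\mathbf g^k-\mathbf g^j\|^2\ge\|\mathbf g^k-\tilde{\mathbf g}^{k-1}\|^2$. The noise term satisfies
$$\mathbb E\langle\bar g^k+s^*,\zeta_x^k\rangle=\mathbb E\langle\bar g^k-\bar g^{k-1},\zeta_x^k\rangle\le\frac{\mathbb E\|\mathbf g^k-\mathbf g^{k-1}\|^2}{16\kappa}+4\kappa\,\mathbb E\|\zeta_x^k\|^2.$$
Since $1-\nu^2-\theta\ge1/2$, we obtain
$$\begin{aligned}F_k\le{}&(1-\nu^2-\theta)F_{k-1}+\nu^2\tilde F_{k-1}+\theta\,\mathbb E\langle\bar g^k+s^*,\bar z^{k-1}-x^*+\omega^{-1}\dot z^{k-1}\rangle\\&-\frac1{16\kappa}\mathbb E\big(\|\mathbf g^k-\mathbf g^{k-1}\|^2+\nu^2\|\mathbf g^k-\tilde{\mathbf g}^{k-1}\|^2\big)+\mathcal R_k.\end{aligned}\tag{7}$$
Here $\mathcal R_k$ collects $4\kappa\mathbb E\|\zeta_x^k\|^2$ and the disagreement terms of Lemma 1. By (3) and (4), its weighted sum is $\lesssim\kappa\theta^4K^2\le\theta^2K^2$, so it is negligible.

For $H$, convexity and smoothness applied to (6) give, by induction,
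$$\nu\,\mathbb EH(\hat s^{k-1})\le\nu\tilde H_{k-1}+\frac{\theta^2}{2\nu^2}\,\nu\sum_{j=1}^k(1-\nu)^{k-j}\,\mathbb E\|\zeta_y^j\|^2.$$
The last term is negligible by (3) and (4). Apply Lemma 1 to $\varphi_i=H$ at $\mathbf s^k$. Compare with $\mathbf s^{k-1}$, $\hat s^{k-1}$ and $s^*$, using weights $1-\nu-\theta$, $\nu$ and $\theta$. By (5) and
$$\mathbb E\langle\bar z^k-x^*,\zeta_s^k\rangle=\mathbb E\langle\dot z^k,\zeta_s^k\rangle\le\tfrac1{16}\mathbb E\|\mathbf z^k-\mathbf z^{k-1}\|^2+4\mathbb E\|\zeta_s^k\|^2,$$
we find
$$\begin{aligned}H_k\le{}&(1-\nu-\theta)H_{k-1}+\nu\tilde H_{k-1}-\theta\,\mathbb E\langle\bar g^k+s^*,\bar z^k-x^*\rangle\\&-\tfrac1{16}\mathbb E\|\mathbf z^k-\mathbf z^{k-1}\|^2+\mathcal R_k',\end{aligned}\tag{8}$$
where $\mathcal R_k'$ is negligible by (4).

*Step 4: summation.* Let $(U,\alpha)$ be $(F,\nu^2)$ or $(H,\nu)$. By (3) and $\alpha^2/(\alpha-\theta/4)\le\alpha+\theta/3$,
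$$\alpha\sum_{k=1}^n\omega^k\tilde U_{k-1}\le\frac43U_0+\Big(\alpha+\frac\theta3\Big)\sum_{k=1}^n\omega^kU_k.$$
Moreover $\frac12\le\omega(1-\alpha-\theta)\le1-\alpha-\frac34\theta$. Consequently,
$$\sum_{k=1}^n\omega^k\big(U_k-(1-\alpha-\theta)U_{k-1}-\alpha\tilde U_{k-1}\big)\ge\frac\theta3\sum_{k=1}^n\omega^kU_k+\frac{\omega^n}2U_n-3U_0. \tag{9}$$
Add (7) and (8), multiply by $\omega^k$, and sum over $k$. Since $\dot z^0=0$, the inner products add up to
$$\theta\sum_{k=1}^{n-1}\omega^k\,\mathbb E\langle\bar g^{k+1}-\bar g^k,\dot z^k\rangle-\theta\omega^n\,\mathbb E\langle\bar g^n+s^*,\dot z^n\rangle.$$
This is at most
$$\tfrac1{16}[\mathbf z^k-\mathbf z^{k-1}]^2+4\theta^2\Gamma^2+4\theta^2\omega^n\,\mathbb E\|\bar g^n+s^*\|^2.$$
The first term cancels against (8). Because $\|\nabla F\|^2\le2\kappa F$, we have
$$\mathbb E\|\bar g^n+s^*\|^2\le4\kappa F_n+2\kappa^2\,\mathbb E\|\mathbf x^n_\perp\|^2.$$
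By (4), the third term is therefore at most $\frac12\omega^nF_n+O(\theta^2K^2)$. Now (9) gives
$$\frac\theta3\sum_{k=1}^n\omega^kH_k+\frac{\Gamma^2}{16\kappa}\le3(F_0+H_0)+C_1\theta^2(\Gamma^2+G^2),$$
with an absolute constant $C_1$ independent of $\theta_0$. Choose $\theta_0=\min\{1/16,(32C_1)^{-1/2}\}$. The term in $\Gamma^2$ on the right is then absorbed, and
$$\theta\sum_{k=1}^n\omega^kH_k+\theta^2K^2\lesssim F_0+H_0+G^2\lesssim\kappa^2\|x^*\|^2+G^2.$$
The last step uses $F_0\le\kappa\|x^*\|^2/2$, $H_0\le\|s^*\|^2/2$ and $\|s^*\|\le G+\kappa\|x^*\|$.

Finally, $\|\nabla H\|^2\le2H$ gives $\|\mathbf z^k-x^*\|^2\le2\|\mathbf s^k_\perp\|^2+4H(\bar s^k)$. Use (4) and let $n\to\infty$ to obtain the inequality in a). The series $\sum_k\omega^k\|\mathbf z^k-x^*\|^2$ is then finite almost surely.

*Step 5: cost.* It suffices to run $n=\lceil(4/\theta)\log(V/\varepsilon)\rceil$ iterations. Each uses one gradient and one proximal evaluation per node, and at most four calls to Algorithm 2.

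A call has $BT$ sampled rounds. It has no internal sweep if $T\le\Delta$, and at most $T/\Delta$ internal sweeps otherwise. These contribute $O(nT)$ rounds in total, and $O(nT)$ reads per node. The number of final sweeps is at most
$$n/m\le nR/(16\Delta)+2n\theta.$$
Each takes $\tau\le\Delta$ rounds and $d_i\le\Delta$ reads at node $i$. The totals are $O(nT+n\theta\tau)$ rounds and $O(nT+n\theta d_i)$ reads, which proves b). ∎

We now prove (2). Sampling increases the variance at node $i$ by a factor $d_i$. However, the errors of different nodes are independent, so only the diagonal of $Q$ matters, and this diagonal supplies a compensating factor $1/d_i$. The next lemma is a rescaled form of the known bound $((I+\Lambda)^{-1})_{ii}\le2/(2+d_i)$; see [15] and the references there.

**Lemma 2.** $Q_{ii}\le9\Delta/(Rd_i)$.

*Proof.* Let $y$ be the $i$-th column of $Q$, and let $a=R/(8\Delta)\le1/8$. Then
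$$Q_{ii}=y^\top(I+a\Lambda)y\ge\sum_{j\in\mathcal N_i}\big(y_j^2+a(y_i-y_j)^2\big)\ge\frac{d_ia}{1+a}\,y_i^2.$$
Since $y_i=Q_{ii}$, the claim follows. ∎

**Lemma 3.** *Let $0<\lambda\le1/4$. Suppose that the scalars $(e_t,w_t,v_t)$ vanish before a time $t_0\ge0$, equal $(1,0,0)$ or $(1,1,1)$ at $t_0$, and then follow*
$$e_{t+1}=e_t-\lambda u_t,\qquad w_{t+1}=w_t+e_{t+1},\qquad v_{t+1}=\beta v_t+e_{t+1},$$
*where $u_t=w_t+\beta v_t+2e_t$. Then $\lambda w_t^2\le2$ for all $t$, and*
$$\lambda\sum_{t\ge0}(u_t-\hat u_t)^2\le\frac{208R}{1+R\lambda}.$$

*Proof.* Put $\lambda'=\lambda/(1-2\lambda)\in[\lambda,1/2]$ and $E_t=e_t^2+\lambda'(w_t^2+v_t^2)$, so that $E_{t_0}\le2$. For $t\ge t_0$ we have $w_{t+1}+v_{t+1}=(1-2\lambda)u_t$. Hence
$$e_t=e_{t+1}+\lambda'(w_{t+1}+v_{t+1}),\quad w_t=w_{t+1}-e_{t+1},\quad \beta v_t=v_{t+1}-e_{t+1}.$$
Square these identities and add them with weights $1,\lambda',\lambda'$. The cross terms cancel, leaving
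$$E_t-E_{t+1}=\lambda^2u_t^2+2\lambda'e_{t+1}^2+\lambda'(1-\beta^2)v_t^2.$$
Thus $\lambda w_t^2\le2$. Since $1-\beta^2\ge1/R$, the $\ell_2$ norms in time satisfy
$$\lambda^2\|u\|^2\le2,\qquad \lambda\|v\|^2\le2R,\qquad \lambda\|e\|^2\le5/4\le2R.$$

The map $u\mapsto u-\hat u$ is linear and has norm at most 2. This gives a first bound, $\lambda^2\|u-\hat u\|^2\le8$.

For a second bound, write $u=a+(1+\beta)v+2e$ with $a=w-v$. For all integers $t$ we have $a_{t+1}-a_t=v_t/R$. By Cauchy–Schwarz, $(a_t-\hat a_t)^2\le(2/R)\sum_jv_j^2$, where $j$ ranges over the block of $t$ and the preceding block. Each $j$ occurs for at most $2R$ values of $t$, so $\|a-\hat a\|\le2\|v\|$. Therefore $\|u-\hat u\|\le6\|v\|+4\|e\|$, and $\lambda\|u-\hat u\|^2\le200R$. Add $R$ times the first bound to the second. ∎

**Theorem 2.** *On every connected graph, Algorithm 2 satisfies (2a)–(2c).*

*Proof.* Write its third step as $\mathbf e^{t+1}=\mathbf e^t-L\mathbf u^t+\boldsymbol\xi^t$. Given the past, the rows of $\boldsymbol\xi^t$ are independent and have mean zero. Also,
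$$\mathbb E\|\xi_i^t\|^2\le\frac{d_i}{64\Delta^2B}\sum_{j\in\mathcal N_i}\mathbb E\|\delta_i^t-\delta_j^t\|^2.$$
Define
$$S=\sum_{t<T}\mathbb E\langle\boldsymbol\delta^t,L\boldsymbol\delta^t\rangle,\qquad Y=\frac{9\Delta}{RN}\sum_{t<T}\sum_i\frac{\mathbb E\|\xi_i^t\|^2}{d_i}.$$
Since $\frac1N\sum_i\sum_{j\in\mathcal N_i}\|\delta_i-\delta_j\|^2=16\Delta\langle\boldsymbol\delta,L\boldsymbol\delta\rangle$, we have $Y\le9S/(4RB)$. Independence of the rows and Lemma 2 give
$$\sum_{t<T}\mathbb E\langle\boldsymbol\xi^t,Q\boldsymbol\xi^t\rangle=\frac1N\sum_{t<T}\sum_iQ_{ii}\,\mathbb E\|\xi_i^t\|^2\le Y. \tag{10}$$

The trajectory is linear in $\mathbf q,\boldsymbol\xi^0,\dots,\boldsymbol\xi^{T-1}$, and its coefficients are deterministic polynomials in $L$. On each eigenspace with $\lambda>0$, these coefficients are the sequences of Lemma 3. The input $\mathbf q$ starts $(1,0,0)$ at time $0$, and $\boldsymbol\xi^t$ starts $(1,1,1)$ at time $t+1$.

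Different contributions are orthogonal in expectation, because the $\boldsymbol\xi^t$ are martingale differences. The zero eigenvalue does not contribute to $S$. Lemma 3 and (10) therefore give
$$S\le208R\,(|\mathbf q|^2+Y).$$
It follows that $Y\le(468/B)(|\mathbf q|^2+Y)$, and hence $Y\le|\mathbf q|^2/64$.

For $\lambda\ge1/(8\chi)$, Lemma 3 also gives $w_T^2\le2/\lambda\le2(8\chi+R)/(1+R\lambda)$. The same decomposition yields
$$\mathbb E\|\mathbf y_\perp\|^2\le\frac{2(8\chi+R)}{T^2}(|\mathbf q|^2+Y)\le2\Big(\frac8{150^2}+\frac1{150}\Big)\frac{65}{64}|\mathbf q|^2\le\frac{|\mathbf q|^2}{64}.$$
This is (2b). Summing the recursion for $\mathbf e^t$ twice shows that
$$\mathbf y=\mathbf y^\circ+\sum_{t<T}(1-t/T)\,\boldsymbol\xi^t.$$
The definition of $\mathbf y^\circ$ gives $\bar y^\circ=\bar q$. By (10),
$$\mathbb E|\mathbf y^\circ|^2\le2\mathbb E\|\mathbf y_\perp\|^2+2Y\le|\mathbf q|^2/16,$$
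which is (2c). Finally, $\mathbb E\bar y=\bar q$, and $d_i\le N$ implies
$$\mathbb E\|\bar y-\bar q\|^2\le\frac1{N^2}\sum_{t<T}\sum_i\mathbb E\|\xi_i^t\|^2\le\frac{RY}{9\Delta}.$$
This proves (2a). ∎

Both terms in Theorem 1b) are forced by one family of networks. For positive integers $d\le\ell^2$, let $\mathcal G(d,\ell)$ have $3\ell$ layers of $d$ nodes, with consecutive layers completely joined. Attach $d$ leaves to one node of the first layer, called the hub. Part b) below is the standard chain argument of [2], applied to this graph.

**Theorem 3.** *The graph $\mathcal G(d,\ell)$ has $\Delta=2d$ and $\chi\le28\ell^2$. Let $r=0$.*

*a) Suppose that the hub reads at most $b$ vectors per round. For every algorithm and every $t\le d/(2b)$, there are functions $f_i(x)=\frac12(x-a_i)^2$ with $|a_i|\le1$ for which the hub has mean-square error at least $d/(2N^2)$ after $t$ rounds.*

*b) For $\kappa\ge33$, there is an instance on the sequence space $\ell_2$ with the following property. Suppose that nodes start from zero and form vectors only as linear combinations of received vectors and local gradients. Then, even with full communication, every output $z$ after $t$ rounds satisfies*
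$$\|z-x^*\|^2\ge\exp\big(-12(1+t/\ell)/\sqrt\kappa\big)\,\|x^*\|^2.$$

*Proof.* The Laplacian eigenvalues of the layered part are $d$ times those of a path on $3\ell$ nodes, together with copies of $d$ and $2d$. The nonzero ones are at least $d/\ell^2$. Let $y\in\mathbb R^N$ have mean zero on the layers, and put $J=y^\top\Lambda y$. The sum of $y_i^2$ over the layers is then at most $\ell^2J/d$.

Join the leaves to distinct nodes of the second layer by edge-disjoint paths through the hub. This bounds the sum of $y_i^2$ over the leaves by $3J+3\ell^2J/d$. Hence $\lambda_2\ge d/(7\ell^2)$, while $\lambda_{\max}\le4d$.

a) Give the leaves independent uniform signs $a_i$, and set $a_i=0$ elsewhere. Then $x^*=\frac1N\sum_ia_i$. At least $d/2$ leaves remain unread. Given everything the hub has seen, their signs are still independent and uniform. The conditional variance of $x^*$ is thus at least $d/(2N^2)$, so some choice of signs gives at least this error.

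b) Put $x_0=1$ and give every node the function $\frac12\|x\|^2$. In the first $\ell$ layers, add $\frac{\kappa-1}4\sum_j(x_j-x_{j+1})^2$ over even $j\ge0$. In the last $\ell$ layers, add the corresponding sum over odd $j$. Each function is $1$-strongly convex and $\kappa$-smooth. Their average is
$$\frac12\|x\|^2+\frac\vartheta2\sum_{j\ge0}(x_j-x_{j+1})^2,\qquad \vartheta=\frac{(\kappa-1)\ell}{2(3\ell+1)}\ge\frac{\kappa-1}8.$$
The minimizer is $x_j^*=\varrho^j$, where $\varrho\in(0,1)$ solves $\vartheta(1-\varrho)^2=\varrho$. Thus $\log(1/\varrho)\le2/\sqrt\vartheta\le6/\sqrt\kappa$.

New nonzero coordinates are created alternately in the two outer groups, which are more than $\ell$ hops apart. After $t$ rounds, all coordinates beyond $1+t/\ell$ are still zero. The squared error is therefore at least $\varrho^{2(1+t/\ell)}\|x^*\|^2$. ∎

The proof of Theorem 1 holds unchanged in $\ell_2$, and for $r=0$ Algorithm 1 belongs to the class in b). Its worst-case round complexity is therefore of optimal order in that class, as $\varepsilon\to0$, whenever $\tau=O(\sqrt{\kappa\chi})$. Part a) shows that the term $\tau$ is needed, but does not show that it must be multiplied by the logarithm.

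## V. Comparison

### A. Total Cost of the System

Let $C_{\rm cmm}$ be the cost of receiving and accumulating one vector. Let $C_{\rm cmp}$ be the cost of one gradient and proximal evaluation. By Theorem 1, the total cost is
$$O\Big(\big(C_{\rm cmm}(|\mathcal E|+N\sqrt{\kappa\chi})+C_{\rm cmp}N\sqrt\kappa\big)\log(V/\varepsilon)\Big).$$
The optimal full-communication methods [3], [5], run with $\Lambda$, have the same computation term and the communication term $|\mathcal E|\sqrt{\kappa\chi}$. The saving in communication thus costs only a constant factor in computation.

The theorem also gives a rule for the number of communication nodes. The choice $Num_i=\lceil d_i/\sqrt{\kappa\chi}\rceil$ already attains the full-communication round complexity.

### B. Impact of Network Topology

Let $\rho$ be the largest effective resistance of an edge. Then $1\le\rho\Delta\le\min\{\Delta,2\chi\}$. If a subgraph may be selected in advance, the additive term can be reduced.

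**Corollary 1.** *There is a connected spanning subgraph on which Algorithm 1, with $Num_i=1$, needs $O((\rho\Delta+\sqrt{\kappa\chi})\log(V/\varepsilon))$ rounds.*

*Proof.* We use repeated halving, as in [17]. By [16, Corollary 1.5], vectors with $\sum_eu_eu_e^\top=I$ and $\|u_e\|^2\le\delta$ can be divided into two sets, each with $\|\sum u_eu_e^\top\|\le(2^{-1/2}+\sqrt\delta)^2$.

Consider a graph with Laplacian $\Lambda_j$ whose edge resistances are at most $\delta_j\le1/100$. Apply the result to the edge incidence vectors multiplied by $\Lambda_j^{-1/2}$, on the complement of the constants. Either half has a Laplacian between $\frac12(1-4\sqrt{\delta_j})\Lambda_j$ and $\frac12(1+4\sqrt{\delta_j})\Lambda_j$. Its edge resistances are at most $\delta_{j+1}=2\delta_j/(1-4\sqrt{\delta_j})$.

Start from $\delta_0=\rho$ and stop at the first $J$ with $\delta_J>1/100$. Geometric growth gives $\sum_{j<J}\sqrt{\delta_j}=O(1)$. Hence $\Lambda_J$ is within constant factors of $2^{-J}\Lambda$, and $2^{-J}=O(\rho)$. This subgraph has condition number $O(\chi)$. Comparing diagonals shows that its maximum degree is $O(\rho\Delta)$. Apply Theorem 1. ∎

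In DADAO, each edge is activated at its own Poisson rate. For the Laplacian weighted by these rates, let $\chi_1$ be the inverse spectral gap, and let $\chi_2$ be half the largest edge resistance. The guarantee [7, Theorem 3.6] requires $2\chi_1\chi_2\le1$ and time of order $\sqrt\kappa\log(1/\varepsilon)$. With equal rates, each edge must therefore have rate at least $\sqrt{\rho/\lambda_2}$. The table lists the resulting numbers of vectors received by the busiest node, omitting constants and the accuracy logarithm.

| Method | Vectors received | Nonsmooth $r$ |
|---|---|---|
| Full communication [3], [5] | $\Delta\sqrt{\kappa\chi}$ | in [5] |
| DADAO [7], equal rates | $\sqrt{\rho\Delta}\,\sqrt{\kappa\chi}$ | no |
| Theorem 1 | $\Delta+\sqrt{\kappa\chi}$ | yes |
| Corollary 1 | $\rho\Delta+\sqrt{\kappa\chi}$ | yes |

Since $1\le\rho\Delta\le2\chi$, the last bound is never of larger order than the second.

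On $\mathcal G(d,\ell)$, the gap remains for every choice of rates. Suppose that the total rate at each node is at most $X$. Using the layer index as a test vector, with value 1 on the leaves, gives $\chi_1=\Omega(\ell^2/X)$. Some leaf edge has rate at most $X/d$, so $\chi_2\ge d/(2X)$. The condition of [7] thus forces $X=\Omega(\ell\sqrt d)$.

Its guarantee is then at best of order $\ell\sqrt{d\kappa}$ vectors at the busiest node, whereas Theorem 1 gives $O(d+\ell\sqrt\kappa)$. For $d\le\ell\sqrt\kappa$, this is a gain of order $\sqrt\Delta$.

## VI. Conclusion

Reading one neighbor per round suffices for the optimal accelerated rate, up to an additive term equal to the length of a sweep. The result holds on every connected graph, allows a nonsmooth regularizer, and needs no reciprocal exchanges.

The guarantee concerns orders of growth: the constants in Algorithm 2 are large, and we have not tested the method numerically. Optimality is in the worst-case sense of Theorem 3, with $\chi$ taken from the unweighted Laplacian used in [1]. Two questions remain open: whether the bound extends to every weighted gossip matrix, and what the exact dependence on $\varepsilon$ is when $\tau$ dominates.
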